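# Multilayer Lookahead: a Strict Depth Hierarchy for Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Multilayer Lookahead nests the Lookahead optimizer $n$ times. It was proposed with the argument that extra layers improve generalization, but it was left open whether a well-tuned shallower method could do equally well. We prove that in general it cannot. For label noise and large batches, we compute the exact long-run implicit regularizer at every depth. For every $n$, we then construct a regression problem on which $n$ averaging layers reach worst-group test error at most $\varepsilon$, while fewer averaging layers end with error at least $1-\varepsilon$, however they are tuned. When layers may also extrapolate, we find the exact depth needed for Gaussian regression in dimension $d$ with per-sample parameters. The true model is an attractor of some $n$-layer method if $d<\frac2\pi4^n$. Otherwise, every $n$-layer method memorizes a large training set completely.

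## 1 INTRODUCTION

An overparameterized model can fit its training data in many ways, and the optimizer decides which fit is returned. Lookahead (Zhang et al., 2019) runs an inner optimizer for $k$ steps and then moves a fraction $\alpha$ of the way to the point reached. Chavdarova et al. (2020) considered nesting it twice. Pushkin and Barba (2021) nested it any number of times and reported gains in test accuracy. Using an expansion over one epoch, they argued that each layer strengthens the implicit regularization of SGD.

Such an expansion does not identify the model obtained after long training. It also does not exclude that the same model can be obtained with fewer layers and other hyperparameters. Later work treats a single layer. Zhou et al. (2021) and Li and Lei (2025) bound its generalization error from above, and Agarwala (2026) shows that with $\alpha>1$ it can optimize faster than SGD. To our knowledge, no separation in generalization between consecutive depths has been proved.

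We obtain four results.

1) Under label noise, Multilayer Lookahead follows the gradient flow of $\operatorname{tr}\Psi(\nabla^2f)$ on the manifold of minimizers. We give $\Psi$ exactly, for any depth and without assuming a small learning rate (Theorem 1).

2) We bound what a layer can do to $\Psi'$. An averaging layer ($\alpha\le1$) adds at most one rise. An arbitrary layer can lower $\Psi'(\lambda)/\Psi'(0)$ by at most a factor of two, and this factor is sharp (Theorem 2).

3) Our main result is a strict hierarchy. For every $n$, there is a problem on which $n$ averaging layers generalize from every interpolating initialization, and $n-1$ layers generalize from none (Theorem 3).

4) For a Gaussian problem, we determine exactly how many layers are needed to resist memorization (Theorem 4).

## 2 METHOD

Fix a learning rate $\gamma>0$, integers $k_1,\dots,k_n\ge2$, and numbers $\alpha_1,\dots,\alpha_n>0$. These hyperparameters are constant in time.

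A *block of level 0* is one SGD step. A *block of level $j$* started at $y$ runs $k_j$ consecutive blocks of level $j-1$, reaches a point $x$, and returns $y+\alpha_j(x-y)$. A *round* is a block of level $n$, and $y_r$ denotes the weights after $r$ rounds. Thus $n=0$ is SGD and $n=1$ is Lookahead. Layer $j$ is *averaging* if $\alpha_j\le1$, which is the case studied by Pushkin and Barba. We write
$$T_j=k_1\cdots k_j,\qquad \beta_j=\alpha_1\cdots\alpha_j,\qquad \beta_0=1,\qquad \beta=\beta_n .$$

The loss $f$ is $C^\infty$, and $\Gamma$ is a smooth embedded manifold of minimizers. At each point of $\Gamma$, the kernel of $H=\nabla^2f$ is the tangent space.

A stochastic gradient at $x$ has the form $\nabla f(x)+\sigma\zeta$. Given the past, $\zeta$ has mean zero and a locally Lipschitz covariance $\Sigma(x)$. Each of its moments is bounded locally in $x$, uniformly in $\sigma$. We assume the *label noise condition*
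$$\Sigma=H\quad\text{on }\Gamma .$$

The standard example is the square loss near interpolating points where the Jacobian has full row rank. Mini-batches of size $\sigma^{-2}$ are sampled with replacement, and fresh $\pm1$ noise is added to their labels. The limit $\sigma\to0$ is then the large-batch limit.

## 3 CONVERGENCE ANALYSIS

On a one-dimensional quadratic of curvature $\lambda$, a noiseless block of level $j$ multiplies its input by $z_j$, where
$$z_0=1-\gamma\lambda,\qquad Z_j=z_{j-1}^{k_j},\qquad z_j=1-\alpha_j+\alpha_jZ_j .$$
Let $\Lambda$ be the least $\lambda>0$ with $|z_n|=1$. Since $z_n=1-\gamma\beta T_n\lambda+O(\lambda^2)$, we have $|z_n|<1$ on $(0,\Lambda)$. We call a point of $\Gamma$ *stable* if $\|H\|<\Lambda$.

Define
$$s_j=\frac1{k_j}\sum_{i=0}^{k_j-1}z_{j-1}^{2i},\qquad h_j=\frac1{k_j}\sum_{i=0}^{k_j-1}\sum_{l=0}^{i-1}z_{j-1}^{2l},$$
$$V_n=\frac1{1-z_n^2},\qquad V_{j-1}=h_j+\alpha_j^2k_js_j^2V_j, \tag{1}$$
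$$\psi(\lambda)=\tfrac12\gamma^2\lambda V_0,\qquad \Psi(\lambda)=\int_0^\lambda\psi,\qquad R=\operatorname{tr}\Psi(H).$$
The function $\psi$ is positive and analytic on $[0,\Lambda)$, with $\psi(0)=\gamma\beta/4$. Since $V_0$ is at least a constant multiple of $1/(1-z_n^2)$, we have $\Psi(\lambda)\to\infty$ as $\lambda\uparrow\Lambda$.

**Theorem 1.** Suppose that the noiseless method started at $y_0$ converges to a stable point $\theta(0)\in\Gamma$. Let $\theta(t)$ solve
$$\dot\theta=-\nabla_\Gamma R(\theta) \tag{2}$$
in the stable part of $\Gamma$ for $0\le t\le t_1$, where $\nabla_\Gamma$ is the gradient along $\Gamma$. Put $\Delta t=\sigma^2\gamma\beta T_n$. Then for every $t\in(0,t_1]$,
$$y_{\lfloor t/\Delta t\rfloor}\to\theta(t)\quad\text{in probability as }\sigma\to0 .$$

All proofs are in Appendix A. The statements below about (2) as $t\to\infty$ therefore describe the algorithm in the limit $\sigma\to0$ followed by $t\to\infty$. Multiplying $\psi$ by a constant only changes the speed of the flow, so the selected model depends only on the shape of $\psi$.

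## 4 GENERALIZATION ANALYSIS

### 4.1 Previous Results

For SGD with label noise and a small learning rate, the regularizer is $\operatorname{tr}H$ (Blanc et al., 2020; Li et al., 2022). For $n=0$, formula (1) gives $\Psi(\lambda)=-\frac12\log(1-\gamma\lambda/2)$, which is the regularizer of Damian et al. (2021) up to normalization. Gu et al. (2023) found an eigenvalue-dependent drift for Local SGD. Theorem 1 uses the mechanism of these papers, in which fluctuations across $\Gamma$ act through $\nabla^3f$. Wen et al. (2023) showed that minimizers of $\operatorname{tr}H$ can memorize.

The regularizer of Pushkin and Barba consists of a squared gradient norm and an inner product of gradients on different mini-batches. For independent mini-batches the second term vanishes on $\Gamma$, and the first equals $\sigma^2\psi(0)\operatorname{tr}H$. In our setting their formula thus gives the tangent of $\Psi$ at zero, which has the same shape at every depth.

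### 4.2 Comparing the Implicit Regularizers of Different Depths

Associate with layer $j$ the scale $\tau_j=\gamma\beta_{j-1}T_j$, and put $\tau_{n+1}=\infty$.

**Theorem 2.**

(a) Suppose that all layers are averaging. Then $\Lambda\ge2/\gamma$, and $\psi$ is strictly increasing on $[0,1/\gamma]$. On $[1/\gamma,2/\gamma)$ we have $\psi\ge\psi(1/\gamma)/2$.

Further, fix $1\le J\le n+1$ and $\lambda>0$, and let
$$\ell=\sum_{j<J}\beta_{j-1}\tau_j,\qquad \eta=\gamma\lambda+\sum_{j<J}\tau_j\lambda .$$
If $\eta\le1/2$, then
$$(1-2\eta)\Big[\beta_{J-1}\Big(1-\frac2{\tau_J\lambda}\Big)+\frac{\ell\lambda}8\Big]\le\frac{4\psi(\lambda)}\gamma\le(1+\eta)\big[\beta_{J-1}+\ell\lambda\big]. \tag{3}$$

(b) For all hyperparameters,
$$\psi(\lambda)\ge2^{-n}\psi(0)\qquad(0\le\lambda<\Lambda). \tag{4}$$
The constant cannot be improved. Take $n\ge1$, all $\alpha_j=\alpha\in(1,2)$, and all $k_j$ even. Then for $0<\gamma\lambda\le1$,
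$$\psi(\lambda)\le\alpha^{-n}\psi(0)\,(1+\gamma\lambda)\Big(1+\frac{(\alpha/(2-\alpha))^n}{k_1\gamma\lambda}\Big). \tag{5}$$

When the scales are well separated and the $\alpha_j$ are fixed, (3) describes a staircase. The function $\psi$ rises by the factor $1/\alpha_j$ near $\lambda=1/\tau_j$, and is flat in between.

To turn these facts into statements about test error, we use quadratically parameterized linear models (Woodworth et al., 2020). There are $N$ samples, with labels $Y$ and a feature matrix $\Phi$ that has full row rank and no zero column. The weights are $w_a=\theta_a^2/4$, and
$$f=\frac1{2N}\|\Phi w-Y\|^2,\qquad \Gamma=\{\theta>0:\Phi w=Y\}.$$
On $\Gamma$, the nonzero eigenvalues of $H$ are the eigenvalues of
$$G(w)=\frac1N\Phi\operatorname{diag}(w)\Phi^{\top},$$
so $R=\operatorname{tr}\Psi(G)$. In both problems below, each training sample has private *identifier* features that are absent at test time. They allow the model to memorize.

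### 4.3 Every Averaging Layer Is Needed

The first problem has true features, unreliable shortcuts and identifiers, in the spirit of Sagawa et al. (2020). It is specified by integers $B,D,m,M$.

There are classes $c=0,\dots,n$. Class $c$ has $N_c=mDM^{n-c}$ training samples, divided equally among $m$ *words* of its own. A sample has the following nonzero features:

- The feature of its word has value $B$.
- Its identifier has value $D$.
- If $c\ge1$, the *shortcut* of its class has value $1$. The shortcut is missing from a fraction $1/D$ of the samples of each word.

All labels equal $1$. Multiplying the features and the label of any sample by $-1$ would change nothing.

The *true model* $w^*$ puts weight $1/B$ on every word and zero elsewhere. It is the only interpolator that uses no identifier. Let $L$ be its largest Hessian eigenvalue.

Test samples have the same distribution of words and shortcuts as training samples. A *group* consists of the test samples with a given word and shortcut status. Let $\operatorname{err}(w)$ be the largest absolute prediction error over groups. The zero predictor has error $1$.

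**Theorem 3.** For every $n\ge1$ and $\varepsilon\in(0,1/2)$, there are $B,D,m,M$ with the following properties. Consider methods with averaging layers and $\gamma<2/L$. For each such method, all of $\Gamma$ is stable, and the flow (2) converges from every point of $\Gamma$. Moreover:

(a) Some $n$-layer method, with the same $\alpha$ and $k$ in all layers, satisfies
$$\lim_{t\to\infty}\operatorname{err}(w(t))\le\varepsilon\quad\text{from every point of }\Gamma.$$

(b) Every such method with fewer than $n$ layers satisfies
$$\lim_{t\to\infty}\operatorname{err}(w(t))\ge1-\varepsilon\quad\text{from every point of }\Gamma.$$

In (b), the hyperparameters and the initial point may be chosen with full knowledge of the problem. The condition $\gamma<2/L$ says that the inner optimizer is stable at the true model.

The reason for the separation is as follows. A shortcut has a smaller Hessian trace than the words it replaces, but it concentrates this trace in one eigenvalue. It is rejected only if $\psi$ rises at the scale of its class. With too few layers, one class gets no rise of its own. Then either its shortcut wins, or $\psi$ grows over such a long range that a more frequent class prefers its identifiers.

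### 4.4 The Exact Depth Needed to Resist Memorization

We now allow all $\alpha_j>0$. Let $x_1,x_2,\dots$ be independent $\mathcal N(0,I_d)$ vectors, and let $Y_i=\langle\mathbf 1,x_i\rangle$. The prediction on training sample $i$ is
$$\langle v,x_i\rangle+r_i^+-r_i^- .$$
Thus $w=(v,r^+,r^-)$ and $\Phi=[X,I,-I]$. Per-sample parameters of this kind were used by Liu et al. (2022). The mean squared test error is $\|v-\mathbf 1\|^2$. Put
$$\operatorname{dist}(w)=\|v-\mathbf 1\|+\frac1N\sum_i(r_i^++r_i^-).$$

**Theorem 4.** Let $n\ge0$ and $d\ge1$.

(a) If $d<\frac2\pi4^n$, there are an $n$-layer method and $\delta>0$ with the following property. Almost surely, for all large $N$, the flow from any point of $\Gamma$ with $\operatorname{dist}(w)\le\delta$ satisfies $v(t)\to\mathbf 1$.

(b) If $d>\frac2\pi4^n$, fix any $n$-layer method and any $R_0$. Almost surely, for all large $N$, the flow from any stable point of $\Gamma$ with $R\le R_0$ satisfies $v(t)\to0$.

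Hence the required depth is exactly $\lceil\log_4(\pi d/2)\rceil$. With fewer layers, training moves all the information into the identifiers, even when it starts with zero test error. Unlike in Theorem 3, the positive statement here is local, and the hyperparameters are fixed before $N$ grows.

## 5 CONCLUSION

The depth of Multilayer Lookahead changes which models it can select, and tuning cannot replace a missing layer. Averaging layers suppress shortcuts, one frequency scale per layer. Extrapolating layers suppress memorization, and in the Gaussian problem each of them multiplies the admissible dimension by four.

These results concern label noise, large batches and constant hyperparameters. The problem in Theorem 3 is constructed and has a very large sample, and its separation is in worst-group error. We do not claim that the same mechanism explains the gains observed on image benchmarks. Bounds at a given batch size, and a version of Theorem 3(b) that allows extrapolation, remain open.

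## A MISSING PROOFS

### A.1 Proofs for Section 3

**Lemma 5.** Run the method on the real line with gradients $\lambda x+\xi$, where $0<\lambda<\Lambda$ and $\xi$ is white noise of variance one. In the stationary regime, the variance of the query points, averaged over a round, is $\gamma^2V_0$.

*Proof.* Consider a block of level $j$ started at $x$. Its output is $z_jx$ plus noise of some variance $\nu_j$. Each query point is also a multiple of $x$ plus noise. Over these points, let $\kappa_j$ be the mean squared multiplier and $\chi_j$ the mean noise variance. Then $\nu_0=\gamma^2$, $\kappa_0=1$ and $\chi_0=0$.

Sub-block number $i=0,\dots,k_j-1$ starts at $z_{j-1}^ix$ plus noise of variance $\nu_{j-1}\sum_{l<i}z_{j-1}^{2l}$. Therefore
$$\nu_j=\alpha_j^2k_js_j\nu_{j-1},\qquad \kappa_j=s_j\kappa_{j-1},\qquad \chi_j=\chi_{j-1}+\kappa_{j-1}\nu_{j-1}h_j .$$
By (1), the quantity $\chi_j+\kappa_j\nu_jV_j$ does not depend on $j$. For $j=0$ it is $\gamma^2V_0$. For $j=n$ it is the required average, because the stationary variance of $y_r$ is $\nu_nV_n$. ∎

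*Proof of Theorem 1.* We use the corrector method of stochastic approximation (Kushner and Yin, 2003).

**Localization.** For fixed $r$, the iterate $y_r$ tends in probability to its noiseless counterpart as $\sigma\to0$. After discarding a slowly growing number of rounds, we may therefore assume that $y_0\to\theta(0)$.

Take a neighborhood of the curve $\theta([0,t_1])$ on which the nearest-point projection $\Pi$ onto $\Gamma$ is smooth and has uniformly stable values. Outside this neighborhood, cut off $f$, $\Pi$, the noise and the auxiliary functions below, so that all Taylor and moment bounds hold globally. Stop the process when $y_r$ leaves a thinner neighborhood of the curve.

Condition on the start $y$ of a round before stopping. Put
$$\bar y=\Pi(y),\qquad e=y-\bar y,\qquad \eta=\|e\|+\sigma .$$
Let $H$ and the tangent projection $P$ be evaluated at $\bar y$. A superscript $+$ denotes the value after the round. For random quantities, $O(\cdot)$ refers to every fixed conditional $L^p$ norm.

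**One round.** Let $x_l$ and $g_l$, for $l<T_n$, be the query points and stochastic gradients. By induction on the depth, $x_l-y$ is a fixed linear combination of earlier gradients, and
$$y^+=y-\gamma\beta\sum_lg_l .$$
This identity also underlies the analyses of Wang et al. (2020) and Pushkin and Barba (2021).

Let $X_l$ and $X^+$ be the query points and the output of the method started at $e$ with gradients $HX+\sigma\zeta_l$. They are $O(\eta)$, and
$$x_l-\bar y=X_l+O(\eta^2),\qquad y^+-\bar y=X^++O(\eta^2).$$
The $\zeta_l$ are martingale differences with $\mathbb E\zeta_l\zeta_l^\top=H+O(\eta)$.

Let $S$ equal $H\nu_n(H)(I-z_n(H)^2)^{-1}$ on the normal space and zero on the tangent space. Put
$$W=ee^\top-\sigma^2S,\qquad K=z_n(H)(I-P).$$
The norm of $K$ is bounded away from $1$.

Up to $O(\eta^3)$, the average of $\mathbb EX_lX_l^\top$ over $l$ is an affine function of $ee^\top$. Applying Lemma 5 in an eigenbasis of $H$ shows that the value of this function at $\sigma^2S$ is $2\sigma^2\psi(H)(I-P)$.

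**Tangential motion.** Since $PH=0$, we have
$$P\nabla f(x_l)=\tfrac12P\nabla^3f[X_lX_l^\top]+O(\eta^3),\qquad \mathbb E\|P\zeta_l\|^2=O(\eta).$$
Write $u=y^+-\bar y$. As $Pe=0$, it follows that $\mathbb E\|Pu\|^2=O(\eta^3)$.

The map $\Pi$ is constant along normal directions. Its second derivative therefore vanishes on pairs of normal vectors, and
$$\bar y^+-\bar y=Pu+O(\|Pu\|\|u\|+\|u\|^3).$$
By Cauchy–Schwarz, the remainder has expectation $O(\eta^{5/2})$.

Differentiating $HP=0$ along $\Gamma$ gives $P(\partial H)P=0$. Since $\partial R=\operatorname{tr}(\psi(H)\,\partial H)$, we obtain
$$P\nabla^3f[\psi(H)(I-P)]=\nabla_\Gamma R .$$
Combining these facts,
$$\mathbb E[\bar y^+-\bar y]=-\Delta t\,\nabla_\Gamma R(\bar y)+\mathcal L[W]+O(\eta^{5/2}),\qquad \mathbb E\|\bar y^+-\bar y\|^2=O(\eta^3), \tag{6}$$
where the linear map $\mathcal L$ depends smoothly on $\bar y$.

**Normal motion.** We have
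$$e^+=(I-P)X^++O(\eta^2)=Ke+O(\sigma+\eta^2). \tag{7}$$
Since $S=KSK+H\nu_n(H)$ and $S^+=S+O(\eta)$, this gives $\mathbb EW^+=KWK+O(\eta^3)$.

Define the corrected point
$$\tilde y=\bar y+\sum_{i\ge0}\mathcal L[K^iWK^i].$$
The correction is $O(\eta^2)$, and its expected increment is $-\mathcal L[W]+O(\eta^3)$. Hence (6) becomes
$$\mathbb E[\tilde y^+-\tilde y]=-\Delta t\,\nabla_\Gamma R(\bar y)+O(\eta^{5/2}),\qquad \mathbb E\|\tilde y^+-\tilde y\|^2=O(\eta^3). \tag{8}$$

**Summation.** If the stopping neighborhood is thin enough, (7) gives $\|e_r\|_{L^4}\le\vartheta^r\|e_0\|+O(\sigma)$ up to the stopping time, for some $\vartheta<1$. There are $O(\sigma^{-2})$ rounds, so $\sum_r\mathbb E\eta_r^p\to0$ for $p=5/2,\,3,\,4$.

The first of these sums bounds the accumulated drift error in (8). The second bounds the martingale part, by Doob's inequality. The third shows that $e_r$, $\tilde y_r-\bar y_r$ and all displacements within rounds tend to zero in probability, uniformly in $r$.

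Thus $\bar y_r$ is an Euler scheme for (2) whose cumulative perturbation tends to zero uniformly. By Gronwall's inequality, $y_r-\theta(r\Delta t)\to0$ in probability, uniformly up to and including the stopping time. Consequently, with probability tending to one, the process is neither stopped nor affected by the cutoff. ∎

### A.2 Proof of Theorem 2

Write $u_j=1-z_j$ and $a_j=\frac1{k_j}\sum_{i=0}^{k_j-1}z_{j-1}^i$, so that
$$u_j=\alpha_j(1-Z_j)=\alpha_jk_ja_ju_{j-1}. \tag{9}$$
For $|z_{j-1}|<1$, geometric summation gives
$$(1-z_{j-1}^2)h_j=1-s_j,\qquad \frac{s_j}{a_j}=\frac{1+Z_j}{1+z_{j-1}} . \tag{10}$$
When all $|z_j|<1$, put $A_j=(1-z_j^2)V_j$ and $\rho_j=\alpha_j(1+Z_j)/(1+z_j)$. Then (1) becomes
$$A_n=1,\qquad A_{j-1}=1-s_j+s_j\rho_jA_j,\qquad \psi=\frac{\gamma A_0}{2(2-\gamma\lambda)} . \tag{11}$$

#### A.2.1 Averaging Layers

If $0<\gamma\lambda<2$, induction gives $|z_j|<1$ for all $j$. So $\Lambda\ge2/\gamma$.

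Let $\gamma\lambda\le1$. Then each $z_j$ lies in $[0,1)$ and decreases in $\lambda$. By (10) and (11),
$$1-A_{j-1}=\frac{2(1-\alpha_j)}{\alpha_j}\,\rho_j\,\frac{a_j}{1+z_{j-1}}+s_j\rho_j(1-A_j).$$
Each of the factors $s_j$,
$$\rho_j=\frac{\alpha_j(1+Z_j)}{2-\alpha_j+\alpha_jZ_j},\qquad\text{and}\qquad \frac{a_j}{1+z_{j-1}}=\frac1{k_j}\Big(1+\sum_{i=2}^{k_j-1}\frac{z_{j-1}^i}{1+z_{j-1}}\Big)$$
is positive and nondecreasing in $z_{j-1}$. By downward induction, $1-A_j$ is nonnegative and nonincreasing in $\lambda$. So $\psi$ is strictly increasing on $[0,1/\gamma]$, and $\psi(1/\gamma)\le\gamma/2$.

We always have $V_0\ge1/2$, since $h_1\ge1/2$ when $n\ge1$. Hence $\psi\ge\gamma/4\ge\psi(1/\gamma)/2$ on $[1/\gamma,2/\gamma)$.

It remains to prove (3). By (9), $k_ju_{j-1}=\tau_j\lambda\prod_{i<j}a_i\le\tau_j\lambda$. Using $1-z^i\le i(1-z)$ and $Z_j\le z_j$, we get
$$1-\tau_j\lambda\le s_j\le a_j\le1,\qquad Z_j\ge1-\tau_j\lambda,\qquad \alpha_j(1-\tau_j\lambda)\le\rho_j\le\alpha_j .$$
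Unrolling (11) gives
$$A_0=\sum_{j<J}(1-s_j)\prod_{i<j}s_i\rho_i+A_{J-1}\prod_{i<J}s_i\rho_i .$$
For $j\le J$, the product over $i<j$ lies between $(1-2\eta)\beta_{j-1}$ and $\beta_{j-1}$. For $j<J$,
$$\tau_j\lambda\ge1-s_j\ge1-a_j\ge\frac{k_j-1}2u_{j-1}Z_j\ge\frac{1-\eta}4\tau_j\lambda\ge\frac{\tau_j\lambda}8 .$$
If $J\le n$, then $\tau_J\lambda\prod_{i\le J}a_i=1-Z_J\le1$ and $\prod_{i<J}a_i\ge1/2$. Therefore
$$1\ge A_{J-1}\ge1-a_J\ge1-\frac2{\tau_J\lambda}.$$
If $J=n+1$, then $A_{J-1}=1$. Finally, $A_0\le4\psi/\gamma\le(1+\gamma\lambda)A_0$. Together these bounds give (3).

#### A.2.2 Arbitrary Layers

On $(0,\Lambda)$ all $u_j$ are positive, because $z_j\ge1$ would imply $z_n\ge1$. By (9), $a_j>0$ and $Z_j<1$. Define
$$b_j=\frac{2^{n-j}}{\alpha_{j+1}\cdots\alpha_n},\qquad Q_j=2b_ju_jV_j .$$
Then $Q_0=2^n\psi(\lambda)/\psi(0)$, so we must show $Q_0\ge1$. Note that $b_j$ does not depend on $\lambda$.

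**Step 1: throughout $(0,\Lambda)$, $b_j\ge u_j/2$ and $b_j\ge\min(u_j,1)$.** This holds for $j=n$. If it holds for $j$, then
$$b_{j-1}=2b_j/\alpha_j\ge1-Z_j\quad\text{throughout }(0,\Lambda). \tag{12}$$
If $z_{j-1}\ge0$, the right side is at least $u_{j-1}$.

If $z_{j-1}<0$, then $z_{j-1}$ vanishes at a smaller value of $\lambda$, where (12) gives $b_{j-1}\ge1$. This suffices when $z_{j-1}\ge-1$. When $z_{j-1}<-1$, the inequality $Z_j<1$ forces $k_j$ to be odd, so again $1-Z_j\ge u_{j-1}$.

**Step 2: $Q_j\ge1$, and $Q_j\ge2$ whenever $z_j\le0$.** This holds for $Q_n=2/(1+z_n)$. Assume it for $j$, and abbreviate $z=z_{j-1}$, $Z=Z_j$, $s=s_j$. By (1) and (9),
$$Q_{j-1}=2b_{j-1}u_{j-1}h_j+\frac{2s^2}{a_j}Q_j .$$
If $z\le-1$, then $s\ge1$ and $a_j\le\sqrt s$, so $Q_{j-1}\ge2$. Otherwise (10) gives
$$Q_{j-1}=\frac2{1+z}\Big[(1-s)b_{j-1}+s(1+Z)Q_j\Big].$$
If $-1<z\le0$, then $b_{j-1}\ge1$ and $Z\ge z$, so $Q_{j-1}\ge2(1-s)+2s=2$.

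If $0<z<1$, it suffices to show that the bracket is at least $1$. The AM–GM inequality gives $s\ge z^{k_j-1}\ge Z$. There are two cases.

- If $z_j\le0$, then $Q_j\ge2$. By (12), the bracket is at least $(1-s)(1-Z)+2s\ge1+s-Z\ge1$.
- If $z_j>0$, Step 1 gives $b_j\ge u_j$, so $b_{j-1}\ge2(1-Z)$. The bracket is at least $2(1-s)(1-Z)+s(1+Z)$. This is affine in $s\in[Z,1]$, with endpoint values $2-3Z+3Z^2\ge1$ and $1+Z\ge1$.

This proves (4).

**Sharpness.** Under the assumptions of (5), we have $Z_j\in[0,1)$, $|z_j|<1$ and $1\le\rho_j\le\alpha/(2-\alpha)$. By (11),
$$A_0\le1+s_1\big(\alpha/(2-\alpha)\big)^n.$$
Since $s_1\le a_1\le1/(k_1\gamma\lambda)$, we obtain (5). Letting $k_1\to\infty$, and then $\gamma\lambda\to0$ and $\alpha\to2$, shows that $2^{-n}$ is optimal. ∎

### A.3 An Auxiliary Lemma on the Flow

Consider a model from Section 4.2. For a *competitor* $w^\circ\ge0$ with $\Phi w^\circ=Y$, put
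$$\operatorname{gap}(w)=\langle\nabla_wR,\,w-w^\circ\rangle=\operatorname{tr}\big[\psi(G(w))\,(G(w)-G(w^\circ))\big].$$
The next proof uses the standard entropy potential for this parameterization.

**Lemma 6.** From any stable point of $\Gamma$, the flow (2) exists for all time, and $w(t)$ is bounded and Lipschitz. For every competitor,
$$\sup_T\int_0^T\operatorname{gap}(w(t))\,dt<\infty .$$

*Proof.* The value of $R$ does not increase. By (4), $\operatorname{tr}G\le2^nR/\psi(0)$, so $w$ stays bounded. Since $\Psi$ diverges at $\Lambda$, the norm $\|G\|$ stays away from $\Lambda$. Hence $\nabla_wR$, $\dot\theta$ and $\dot w$ stay bounded.

With a Lagrange multiplier $\xi(t)$, the flow reads
$$\dot w_a=-w_a\big(\partial_aR+(\Phi^\top\xi)_a\big).$$
Let $F(w)=\sum_a(w_a^\circ\log w_a-w_a)$. Since $\Phi(w-w^\circ)=0$, we get $\frac d{dt}F=\operatorname{gap}(w)$. The function $F$ is bounded above, which proves the integral bound.

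Now take $w^\circ=w(0)$. The derivative of $F$ is bounded, so no coordinate of $w$ reaches zero in finite time. The flow therefore exists for all time. ∎

### A.4 Proof of Theorem 3

Choose integers $B$, $1/\alpha$ and $D$, in this order, with
$$B\ge\frac5\varepsilon,\qquad \frac1\alpha>\frac{128B}\varepsilon,\qquad D\ge\frac{8B}{\varepsilon\alpha^n}.$$
Then take $m$ sufficiently large, and finally $M$ sufficiently large. Put
$$\omega_c=N_c/N,\qquad \lambda_c=B\omega_c/m .$$
Thus $\omega_{c-1}=M\omega_c$ and $D/N=\omega_n/m\le\varepsilon\lambda_c/5$.

Different classes use different samples and weights. So $R=\sum_cR_c$, the flow splits into independent flows, and Lemma 6 applies to each class.

Within a class, let $p$, $q_l$ and $r_i$ be the contributions to the prediction of the shortcut, of word $l$ and of identifier $i$. In class $0$ we set $p=0$. Let $\mathbf 1_S$ indicate the samples that have the shortcut, and let $\mathbf 1_l$ indicate those that have word $l$. The constraints and the block of $G$ are
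$$p\mathbf 1_S+\sum_lq_l\mathbf 1_l+r=\mathbf 1,\qquad G_c=\frac1N\Big(p\,\mathbf 1_S\mathbf 1_S^\top+B\sum_lq_l\mathbf 1_l\mathbf 1_l^\top+D\operatorname{diag}(r)\Big).$$
Every word occurs without a shortcut, so $\operatorname{err}(w)=1-\min q_l$, where the minimum is over all words of all classes.

At $w^*$, the nonzero spectrum of $G_c$ is $\lambda_c$ with multiplicity $m$. In particular $L=\lambda_0$. At every feasible point,
$$\|G_0\|\le L,\qquad \|G_c\|\le2\omega_c\le L/2\quad(c\ge1).$$
Hence all of $\Gamma$ is stable.

#### A.4.1 Convergence

We use the following fact. If $\Psi$ is strictly convex on an interval, then $\operatorname{tr}\Psi$ is strictly convex on the symmetric matrices with spectrum in that interval (Carlen, 2010).

The linear map $w\mapsto G_c$ is injective on the weights of class $c$. Indeed, entries across words determine $p$, off-diagonal entries within words then determine $q_l$, and the diagonal determines $r$.

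By Theorem 2(a), $R_c$ is therefore strictly convex whenever $\gamma\|G_c\|\le1$ on the whole feasible set. This holds for all $c\ge1$. Take the minimizer as the competitor. Then $\operatorname{gap}\ge R_c-\min R_c$, so Lemma 6 and the monotonicity of $R_c$ show that the flow converges to this minimizer.

In class $0$, the flow splits further into one-dimensional autonomous flows, one per word. These are monotone and bounded, so they also converge.

#### A.4.2 Success of $n$ Layers

Take
$$\alpha_j=\alpha,\qquad k_j=M/\alpha,\qquad \gamma=\sqrt m/\omega_0 .$$
Then $\gamma L=B/\sqrt m\le1$, so every class, including class $0$, converges to the unique minimizer of $R_c$. Also $\tau_c=\sqrt m/(\alpha\omega_c)$ for $c\ge1$.

Apply (3) at $\lambda_c$ with $J=c+1$. For large $m$ we have $\ell\lambda_c\le\eta\le2B/(\alpha\sqrt m)\le\alpha^n$. Hence $\psi(\lambda_c)\le\gamma\alpha^c$, and the minimizer satisfies
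$$R_c\le R_c(w^*)=m\Psi(\lambda_c)\le B\omega_c\gamma\alpha^c . \tag{13}$$

For $c\ge1$, apply (3) at $\lambda=\varepsilon\omega_c/8$ with $J=c$. We have $\tau_c\lambda\ge4$ for large $m$, and then $\eta\le1/4$ for large $M$. Hence
$$\psi(\varepsilon\omega_c/8)\ge\gamma\alpha^{c-1}/16 .$$
If $p\ge\varepsilon/2$, then $G_c$ has an eigenvalue of at least $\varepsilon\omega_c/4$. This gives
$$R_c\ge\frac{\varepsilon\omega_c}8\,\psi\Big(\frac{\varepsilon\omega_c}8\Big)\ge\frac{\varepsilon\omega_c\gamma\alpha^{c-1}}{128},$$
which contradicts (13) by the choice of $\alpha$. So $p<\varepsilon/2$.

The minimizer is unique and the problem is symmetric in the words, so all $q_l$ in the class have a common value $q$. Every $r_i$ is then at least $1-p-q$, and
$$R_c\ge\psi(0)\operatorname{tr}G_c\ge\frac{\gamma\alpha^n}4\,D\omega_c(1-p-q).$$
By (13) and the choice of $D$, we get $1-p-q\le\varepsilon/2$. Thus $1-q\le\varepsilon$ in every class.

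#### A.4.3 Failure of Fewer Layers

Fix a method with $n'<n$ averaging layers and $\gamma<2/L$. The $n$ intervals
$$\big(M^{-1/2}/\omega_c,\;M^{1/2}/\omega_c\big),\qquad c=1,\dots,n,$$
are disjoint. Fix a class $c$ whose interval contains none of $\tau_1,\dots,\tau_{n'}$.

Let $J\le n'+1$ be the first index with $\tau_J\ge M^{1/2}/\omega_c$. Then $\tau_j\omega_c\le M^{-1/2}$ for $j<J$. Also $\gamma\omega_c\le2m/(BM)$. So on the range $\varepsilon\lambda_c\le\lambda\le M^{1/4}\omega_c$, we have $\eta\to0$ and $\tau_J\lambda\to\infty$ as $M\to\infty$, uniformly over all methods. For large $M$, (3) gives on this range
$$0.9\,\big(\beta_{J-1}+\ell\lambda/8\big)\le\frac{4\psi(\lambda)}\gamma\le1.1\,\big(\beta_{J-1}+\ell\lambda\big). \tag{14}$$

Suppose that the limiting error is below $1-\varepsilon$. Then eventually all $q_l\ge\varepsilon$, so every block $G_{c'}$ has at least $m$ eigenvalues that are at least $\varepsilon\lambda_{c'}$. We find a competitor whose gap is then bounded below by a positive constant. This contradicts Lemma 6.

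**Case 1: $4\omega_c\ell\le\beta_{J-1}$.** By (14), $\psi(2\omega_c)\le2\psi(\varepsilon\lambda_c)$.

In class $c$, take the competitor with $p=1$ and all $q_l=0$. It uses identifiers only where the shortcut is missing, so $\operatorname{tr}G_c(w^\circ)\le2\omega_c$. Since $\psi$ increases on $[0,2\omega_c]$,
$$\operatorname{gap}\ge m\varepsilon\lambda_c\,\psi(\varepsilon\lambda_c)-2\omega_c\,\psi(2\omega_c)\ge(\varepsilon B-4)\,\omega_c\,\psi(\varepsilon\lambda_c)>0 .$$

**Case 2: $4\omega_c\ell>\beta_{J-1}$.** By (14), $\psi(M^{1/4}\omega_c)\ge M^{1/4}\psi(\omega_c)/50$. Theorem 2(a) then gives
$$\psi(\lambda)\ge\frac{M^{1/4}}{100}\,\psi(\omega_c)\qquad\text{for }M^{1/4}\omega_c\le\lambda<2/\gamma .$$
For large $M$, this applies to every eigenvalue that is at least $\varepsilon\lambda_{c-1}$.

In class $c-1$, take the competitor that uses only identifiers. Its matrix is $(D/N)I$. Summing over the eigenvalues of $G_{c-1}$,
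$$\operatorname{gap}=\sum_\lambda\psi(\lambda)\Big(\lambda-\frac DN\Big).$$
The negative terms have $\lambda<D/N\le\omega_c$, so they sum to at least $-D\omega_{c-1}\psi(\omega_c)$. Each of the $m$ large eigenvalues satisfies $\lambda-D/N\ge\varepsilon\lambda_{c-1}/2$. Hence
$$\operatorname{gap}\ge\omega_{c-1}\,\psi(\omega_c)\Big(\frac{M^{1/4}}{40}-D\Big),$$
which is positive when $M>(40D)^4$. ∎

### A.5 Proof of Theorem 4

Put $\mu=\sqrt{2/\pi}$ and $q_i=r_i^++r_i^-$. Let $X_a$ be the columns of $X$. On $\Gamma$,
$$G=\frac1N\big(X\operatorname{diag}(v)X^\top+\operatorname{diag}(q)\big),\qquad q_i\ge|\langle\mathbf 1-v,x_i\rangle| .$$
Define $P_a=X_a^\top\psi(G)X_a/N>0$. For any competitor,
$$\operatorname{gap}=\sum_a(v_a-v_a^\circ)P_a+\frac1N\sum_i\psi(G)_{ii}\,(q_i-q_i^\circ). \tag{15}$$

Almost surely, as $N\to\infty$,
$$\frac{\|X_a\|^2}N\to1,\qquad \frac1N\sum_i\operatorname{sign}(Y_i)\,x_i\to\frac{\mu}{\sqrt d}\mathbf 1,\qquad \frac{\max_{i\le N}\|x_i\|}N\to0,$$
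and $\frac1N\sum_i|\langle e,x_i\rangle|\to\mu$ uniformly over unit vectors $e$.

Suppose that $\operatorname{tr}G$ is bounded and $\|G\|$ is bounded away from $\Lambda$, both independently of $N$. Then $|\psi(\lambda)-\psi(0)|\le C\lambda$ on the spectrum, so
$$\sum_i|\psi(G)_{ii}-\psi(0)|\le C\operatorname{tr}G=O(1).$$
For all vectors $e$ and signs $\epsilon_i$, it follows that
$$\frac1N\sum_i\big(\psi(G)_{ii}-\psi(0)\big)\,\epsilon_i\langle e,x_i\rangle=o(1)\,\|e\|, \tag{16}$$
uniformly over such $G$.

**Part (b).** Along the flow $R\le R_0$. By (4) and the divergence of $\Psi$ at $\Lambda$, estimate (16) applies.

Take the competitor with $v^\circ=0$ and $q_i^\circ=|Y_i|$. We have $q_i-|Y_i|\ge-\operatorname{sign}(Y_i)\langle v,x_i\rangle$. By (4), $P_a\ge2^{-n}\psi(0)\|X_a\|^2/N$. Since $v\ge0$, equations (15) and (16) give
$$\operatorname{gap}\ge\psi(0)\Big(2^{-n}-\frac\mu{\sqrt d}-o(1)\Big)\|v\|_1 .$$
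The coefficient is positive for large $N$. By Lemma 6, $\|v(t)\|_1$ is integrable and Lipschitz, so it tends to zero.

**Part (a).** Here $n\ge1$ and $2^{-n}\sqrt d<\mu$. Choose $\alpha\in(1,2)$ and $\vartheta\in(0,1)$ such that
$$\alpha^{-n}(1+\vartheta)(1+3\vartheta)\sqrt d<\mu. \tag{17}$$
Use the method in (5), with $\gamma=\vartheta/(2d+1)$ and with $k_1$ so large that
$$\psi(\lambda)\le\alpha^{-n}\psi(0)(1+\vartheta)(1+\vartheta/\lambda)\qquad(0<\lambda\le2d+1).$$

Take the competitor $w^*=(\mathbf 1,0,0)$, and consider points of $\Gamma$ with $\operatorname{dist}(w)\le1/2$. For large $N$ they satisfy $\operatorname{tr}G\le2d+1$ and $v_a\ge1/2$. In particular they are stable, and (16) applies.

Since $G\succeq v_aX_aX_a^\top/N$, we have $X_a^\top G^{-1}X_a/N\le1/v_a\le2$. Hence, for large $N$,
$$P_a\le\alpha^{-n}\psi(0)(1+\vartheta)(1+3\vartheta).$$
The first sum in (15) is at least $-\sqrt d\,\|v-\mathbf 1\|\max_aP_a$. By (16) and (4), the second sum is at least
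$$\psi(0)(\mu-o(1))\|v-\mathbf 1\|+\frac{2^{-n}\psi(0)}N\sum_i\big(q_i-|\langle\mathbf 1-v,x_i\rangle|\big).$$
Now use (17) and the bound $\frac1N\sum_i|\langle\mathbf 1-v,x_i\rangle|\le\|v-\mathbf 1\|$, valid for large $N$. We obtain
$$c_1\operatorname{dist}(w)\le\operatorname{gap}(w)\le c_2\operatorname{dist}(w),$$
with $0<c_1\le c_2$ independent of $N$. The upper bound follows from (15), since $\psi$ is bounded on $[0,2d+1]$.

The function $\operatorname{dist}$ is linear along segments that start at $w^*$. Integrating along such a segment gives
$$c_1\operatorname{dist}(w)\le R(w)-R(w^*)\le c_2\operatorname{dist}(w).$$
Take $\delta<c_1/(2c_2)$. Since $R$ does not increase, a trajectory with $\operatorname{dist}(w(0))\le\delta$ never reaches $\operatorname{dist}=1/2$. By Lemma 6, $\operatorname{dist}(w(t))$ is integrable and Lipschitz. It therefore tends to zero, and $v(t)\to\mathbf 1$. ∎
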